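\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Decentralized Asynchronous Non-convex Optimization with Correlated Agents: Optimal Rates and the Price of Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The standard theory of linear speedup in decentralized stochastic optimization assumes that the agents' gradient errors are independent. We study agents on a directed graph that wake up at random, minimize a sum of smooth non-convex functions, and sample a shared environment. Each activation yields one gradient, and simultaneous errors may be correlated. For every nonsingular covariance and every activation law, we determine the leading term of the optimal complexity up to a universal constant. It is proportional to the idiosyncratic variance of minimum trace factor analysis, which can be arbitrarily smaller than the variance of the aggregated gradient. One algorithm attains this rate without knowing the covariance or the activation law. In particular, independent noise is the hardest case. The gain requires the agents to evaluate their gradients at different points. We characterize the trade-off between rate and consensus error, up to a squared logarithm in general and up to a constant for equicorrelated agents.
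\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} F(x)\triangleq\sum_{i=1}^m f_i(x),\qquad f_i(x)\triangleq\E_\xi[f_i(x,\xi)],
\end{equation}
where the possibly non-convex $f_i$ belongs to agent $i$ of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. The same $\xi$ enters every term. It may describe a disturbance acting on all sensors, or a demand seen by all controllers, together with noise private to each agent.

Time is divided into slots. In slot $t$ the environment is $\xi^t$ and a random set $A^t\subseteq\mathcal V$ of agents is active. The two sequences are i.i.d.\ and independent of each other, and $p_i\triangleq\Prob(i\in A^t)>0$. Before the slot, each agent $i$ chooses a point $y_i^t$ to \emph{hold}. If it is activated, it observes the single gradient $\nabla f_i(y_i^t,\xi^t)$.

\begin{assumption}\label{as:problem}
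\begin{enumerate}
\item $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. Each $\nabla f_i(\cdot,\xi)$ has mean $\nabla f_i$ and is $\bar L$-Lipschitz for a.e.\ $\xi$.
\item There is a directed path in $\mathcal G$ from every agent to every other.
\end{enumerate}
\end{assumption}

We ask three questions: 1) which feature of the joint noise determines the best achievable rate, 2) how asynchronous activation changes it, and 3) whether it is harmless to drive the agents to consensus quickly. For $r\in(0,\infty]$, we say that an algorithm \emph{$(\eps,r)$-solves} an instance in $N$ slots if its output $\hat x$ and its held points satisfy
\begin{equation}\label{eq:goal}
\Prob\big(\|\nabla F(\hat x)\|\le\eps\big)\ge\frac23,\qquad
\frac1N\sum_{t=1}^N\E\max_{i,j}\|y_i^t-y_j^t\|^2\le\Big(\frac{r\eps}{L}\Big)^2 .
\end{equation}
Thus $r$ measures the consensus error in units of the optimization error, and $r=\infty$ imposes no constraint.

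\textbf{Previous Works} Our starting point is the paper of Kungurtsev, Morafah, Javidi and Scutari~\cite{kmjs}, which runs the asynchronous tracking scheme of~\cite{tian} with one stochastic gradient per activation. It poses~\eqref{eq:prob} with a common $\xi$ and smooth samples, but its analysis adds the agents' variances, as is appropriate for uncorrelated errors. It also reports that the consensus error vanishes faster than the optimization error, which is the regime $r\to0$. A variant for more general topologies is given in~\cite{rfast}.

For independent samples the theory is well developed. Linear speedup is proved in~\cite{lian}, and its limits on directed graphs are studied in~\cite{wang}. Optimal complexities are known for synchronous networks~\cite{lu} and for asynchronous computation and communication~\cite{tr,tyurin}. Unequal variances are treated in~\cite{chen}. Dependence in time is the subject of~\cite{dorfman,beznosikov}, and dependence across agents is considered for regression in~\cite{hong}. We know of no earlier characterization of the non-convex rate for a prescribed covariance across agents, or under a constraint on the consensus error.

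If an agent may evaluate two gradients on one sample, $O(\eps^{-3})$ samples suffice~\cite{spider,snvrg}. As in~\cite{kmjs}, our agents evaluate only one. The lower bounds of~\cite{arjevani} use a specially designed oracle, and give only $\eps^{-3}$ under mean-squared smoothness, so they do not answer the questions above.

Several of our tools are borrowed. Minimum trace factor analysis and its semidefinite dual are classical~\cite{shapiro,saunderson}. Rejecting a disturbance by randomizing the input is the idea behind~\cite{spall,granichin}, and our rounding of a semidefinite solution to signs follows~\cite{nesterov}. Nested and tree-based gradient estimators appear in~\cite{snvrg,arora}. Our hard instance uses the hidden directions and soft projection of~\cite{carmon,arjevani}.

\textbf{Contributions} Let $e_i(x,\xi)=\nabla f_i(x,\xi)-\nabla f_i(x)$, and define the $m\times m$ covariance $C(x)$ by $C(x)_{ij}=\E\langle e_i(x,\xi),e_j(x,\xi)\rangle$. For $C\succ0$ and $S\subseteq\mathcal V$, let $C_S^{-1}$ be the inverse of the principal submatrix on $S$, padded with zeros to size $m\times m$. Put
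\begin{equation}\label{eq:sigma}
\Sigma\triangleq\big(\E_A[C_A^{-1}]\big)^{-1},\qquad
V_c\triangleq\one^T\Sigma\one,\qquad
V_*\triangleq\max\{\tr\Lambda:\ \Lambda\text{ diagonal},\ 0\preceq\Lambda\preceq\Sigma\}.
\end{equation}
If all agents are always active, then $\Sigma=C$ and $V_c$ is the variance that governs minibatch SGD. The number $V_*$ is the largest total variance that can be attributed to uncorrelated private sources. We prove the following as $\eps\to0$.
\begin{enumerate}
\item Without a consensus constraint, the optimal number of slots is $\Theta(V_*L\Delta/\eps^4)$, with universal constants. The lower bound holds for all randomized algorithms, even with instantaneous communication. The upper bound needs no knowledge of $C$ or of the activation law.
\item If the consensus error is negligible compared with the optimization error, the optimal number is $\Theta(V_cL\Delta/\eps^4)$. The ratio $V_c/V_*$ can be arbitrarily large.
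\item For every intermediate $r$, our bounds agree up to a factor $O(\log^2(2V_c/V_*))$. For always-active agents with equal common and private noise they agree up to a constant, and the best speedup is $\Theta(\min\{m,1+r\sqrt m\})$.
\end{enumerate}

\section{Algorithm}
The method, listed as Algorithm~\ref{alg:main}, tracks $\nabla F$ by measuring its increments. Agents with positive weights stand at the new end of a segment and agents with negative weights at the old end. Their increments then add up, while the weights can be chosen to cancel the shared noise.

The weights come from a convex program. For $\Sigma\succ0$ and an integer $\kappa\ge1$, let
\begin{equation}\label{eq:design}
V_\kappa(\Sigma)\triangleq\min_{\beta\in\R^m,\;W\succeq0}\Big\{(\one-\beta)^T\Sigma(\one-\beta)+\kappa^2\tr(\Sigma W):\ W_{ii}\ge\beta_i^2\ \ \forall i\Big\}.
\end{equation}
Here $\beta_i$ is the share of agent $i$'s increment that is measured while the agents disagree, and their disagreement will be a fraction $1/\kappa$ of the segment. For $\ell=0,1,\dots$ set $\kappa_\ell=\max\{1,\lceil2^\ell/r\rceil\}$ and
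\begin{equation}\label{eq:U}
\nu_\ell\triangleq2^{-\ell}V_{\kappa_\ell}(\Sigma),\qquad
U_r^-(\Sigma)\triangleq\max_{\ell\ge0}\nu_\ell,\qquad
U_r^+(\Sigma)\triangleq\Big(\sum_{\ell\ge0}\sqrt{\nu_\ell}\Big)^2 .
\end{equation}
The algorithm uses the parameters
\[
\gamma=\frac{\eps}{8L},\qquad K=\Big\lceil\frac{128L\Delta}{\eps^2}\Big\rceil,\qquad N_p=\lceil K^{3/4}\rceil .
\]
Its $K$ iterations are grouped into epochs. After each batch of slots, the agents hold a common point until the observations have been flooded through $\mathcal G$. All agents then carry out the same computation.

\texttt{(S1) Pilot:} Let $\bar x=x^{k_0}$ be the first iterate of the epoch. All agents hold $\bar x$ for $N_p$ slots and observe gradients $g_i^t$. Let $\bar g_i$ be the mean of agent $i$'s observations. Let $\hat C_{ij}$ be the mean of $\langle g_i^t-\bar g_i,g_j^t-\bar g_j\rangle$ over the slots in which both agents were active, or zero if there were none. Put $\hat\Sigma=(N_p^{-1}\sum_t\hat C_{A^t}^{-1})^{-1}$. If a required mean or inverse does not exist, here or later, or if $\hat\Sigma\not\succ0$, the run is abandoned.

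Write $\hat V_c,\hat V_\kappa,\hat\nu_\ell,\hat U$ for $V_c,V_\kappa,\nu_\ell,U_r^+$ evaluated at $\hat\Sigma$. The epoch has $2^H$ iterations, where $H\ge0$ is the least integer with $\hat V_c\le2^H\hat U$. Its batch sizes are
\begin{equation}\label{eq:batch}
N_\ell=\Big\lceil2^{14+\ell}\sqrt{\hat\nu_\ell\hat U}\big/\eps^2\Big\rceil\quad(0\le\ell<H),\qquad
N_H=\big\lceil2^{14+H}\hat U/\eps^2\big\rceil .
\end{equation}

\texttt{(S2) Probing:} A \emph{probe} is a random choice of held points $y_1,\dots,y_m$ and weights $w\in\R^m$, drawn afresh in each slot. Its \emph{reading} is
\begin{equation}\label{eq:reading}
Y=\sum_{i\in A}\big(\hat C_A^{-1}\hat\Sigma w\big)_i\,\big(\nabla f_i(y_i,\xi)-\bar g_i\big).
\end{equation}
The \emph{anchor probe} has $y_i=\bar x$ and $w=\one$. The \emph{$\kappa$-probe from $x'$ to $x$} takes a minimizer $(\beta,W)$ of~\eqref{eq:design} for $\hat\Sigma$ and tosses a fair coin.
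\begin{itemize}
\item Heads: draw a uniform sign $s$. All agents hold $x$ if $s=1$ and $x'$ otherwise. Set $w=4s(\one-\beta)$.
\item Tails: cut the segment from $x'$ to $x$ into $\kappa$ equal pieces and choose one uniformly, running from $y^-$ to $y^+$. Draw $Z\sim\mathcal N(0,W)$ and independent signs $\varsigma_i$ with means $\beta_i/\sqrt{W_{ii}}$, where $0/0=0$. Agent $i$ holds $y^+$ if $\varsigma_iZ_i>0$ and $y^-$ otherwise. Set $w=\sqrt{8\pi}\,\kappa Z$.
\end{itemize}
The held points do not depend on $A$. Once the activation bits have been flooded, each agent can add up its own terms of~\eqref{eq:reading}, so it needs to broadcast only one vector per batch.

\texttt{(S3) Dyadic tracking:} For $k=k_0$, let $z^k$ be $\sum_i\bar g_i$ plus the mean of $N_H$ anchor readings. For $k>k_0$, let $2^\ell$ be the largest power of two dividing $k-k_0$. Then $z^k$ is $z^{k-2^\ell}$ plus the mean of $N_\ell$ readings of the $\kappa_\ell$-probe from $x^{k-2^\ell}$ to $x^k$.

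\begin{algorithm}[h]
\caption{Gradient Tracking with Noise-Cancelling Probes}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} $x^0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE \texttt{(S1)} If $k$ begins an epoch, run the pilot and compute $H$ and the batch sizes~\eqref{eq:batch}.
\STATE \texttt{(S2)} Collect the batch of readings required for $z^k$.
\STATE \texttt{(S3)} Form $z^k$.
\STATE \texttt{(S4)} Set $x^{k+1}=x^k-\gamma z^k/\|z^k\|$, with $0/0=0$.
\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.
\end{algorithmic}
\end{algorithm}

The analysis needs the following conditions on the network and the noise.
\begin{assumption}\label{as:alg}
\begin{enumerate}
\item A message crosses any edge within $D$ slots, so that waiting $mD$ slots completes a flood. The agents know the slot index and share a random seed.
\item There are $\mu,M>0$ such that $C(x)\succeq\mu I$ and $\E\exp(\|e_i(x,\xi)\|/M)\le2$ for all $i$ and $x$.
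\end{enumerate}
\end{assumption}
The algorithm does not use $\bar L$, $\mu$ or $M$.

\section{Convergence}
We first analyze the design problem and the probes. We then prove the upper bound, and finally the lower bound.

\subsection{Preliminaries}
Let $\mathcal D(\Sigma)$ be the set of diagonal $\Lambda$ with $0\preceq\Lambda\preceq\Sigma$.

\begin{lemma}\label{lem:dual}
Let $\Sigma\succ0$. The minimum in~\eqref{eq:design} is attained, and $V_\kappa$ is monotone and positively homogeneous in $\Sigma$. Moreover,
\begin{equation}\label{eq:dual}
V_\kappa=\max_{\Lambda\in\mathcal D(\Sigma)}\min_\beta\big[(\one-\beta)^T\Sigma(\one-\beta)+\kappa^2\beta^T\Lambda\beta\big],
\end{equation}
and the following hold.
\begin{enumerate}
\item $V_*/2\le V_\kappa\le\min\{\kappa^2V_*,V_c\}$, and $V_\kappa\to V_c$ as $\kappa\to\infty$.
\item There are a nonsingular $\Lambda\in\mathcal D(\Sigma)$ and a vector $\theta$ with $\one^T\theta=1$ such that
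\begin{equation}\label{eq:theta}
\theta^T\Sigma^{-1}\theta+\kappa^{-2}\theta^T\Lambda^{-1}\theta\le2/V_\kappa .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The objective in~\eqref{eq:design} is coercive on the feasible set, and is linear and monotone in $\Sigma$. This gives the first claims. The program is convex and strictly feasible. With multipliers $\kappa^2\Lambda_{ii}\ge0$, its Lagrangian is the bracket in~\eqref{eq:dual} plus $\kappa^2\tr((\Sigma-\Lambda)W)$. The infimum of this last term over $W\succeq0$ is zero if $\Lambda\preceq\Sigma$, and $-\infty$ otherwise. Strong duality gives~\eqref{eq:dual}.

The choices $\beta=\one$ and $\beta=0$ give the upper bounds in 1). The bracket is at least $\sum_i\Lambda_{ii}((1-\beta_i)^2+\beta_i^2)\ge\tr\Lambda/2$, which gives the lower bound. For nonsingular $\Lambda$, the inner minimum equals
\begin{equation}\label{eq:parallel}
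\one^TQ^{-1}\one,\qquad Q=\Sigma^{-1}+\kappa^{-2}\Lambda^{-1}.
\end{equation}
Taking $\Lambda=\lambda_{\min}(\Sigma)I$ shows that $V_\kappa\to V_c$.

For 2), let $\Lambda^*$ be a maximizer and put $\Lambda=(\Lambda^*+\lambda_{\min}(\Sigma)I)/2$. Since $\Lambda\succeq\Lambda^*/2$, we have $\one^TQ^{-1}\one\ge V_\kappa/2$. Take $\theta=Q^{-1}\one/(\one^TQ^{-1}\one)$.
\end{proof}

\begin{lemma}\label{lem:probe}
The $\kappa$-probe from $x'$ to $x$ satisfies $\max_{i,j}\|y_i-y_j\|\le\|x-x'\|/\kappa$, and
\[
\E w=0,\qquad \E\sum_iw_i\nabla f_i(y_i)=\nabla F(x)-\nabla F(x'),\qquad \E\,w^T\hat\Sigma w\le4\pi\hat V_\kappa .
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. Let $\delta_i=\nabla f_i(x)-\nabla f_i(x')$. Given heads, the mean of $w_i\nabla f_i(y_i)$ is $2(1-\beta_i)\delta_i$. Next,
\[
\E[Z_i;\varsigma_iZ_i>0]=\beta_i/\sqrt{2\pi}=-\E[Z_i;\varsigma_iZ_i\le0].
\]
So given tails and the piece, the mean is $2\kappa\beta_i(\nabla f_i(y^+)-\nabla f_i(y^-))$. Its average over the pieces telescopes to $2\beta_i\delta_i$. The overall mean is therefore $\delta_i$. Finally,
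$\E\,w^T\hat\Sigma w=8(\one-\beta)^T\hat\Sigma(\one-\beta)+4\pi\kappa^2\tr(\hat\Sigma W)\le4\pi\hat V_\kappa$.
\end{proof}

\subsection{Convergence Theory}
The covariance may depend on $x$. Let $\Sigma(x)$ be defined by~\eqref{eq:sigma} from $C(x)$.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:problem} and~\ref{as:alg}, fix $r\in(0,\infty]$. For all $\eps\le\eps_0$, Algorithm~\ref{alg:main}, cut off if necessary, $(\eps,r)$-solves~\eqref{eq:prob} within
\[
2^{22}\,\frac{L\Delta}{\eps^4}\,\sup_xU_r^+(\Sigma(x))
\]
slots. Here $\eps_0>0$ depends only on $m,D,L,\bar L,\Delta,\mu,M,r$ and the law of $A$. In particular, it does not depend on the dimension $n$.
\end{theorem}
\begin{proof}
Constants in $O(\cdot)$ and $o(\cdot)$ depend only on the listed quantities. At level $\ell$ the probed segment has length at most $2^\ell\gamma$. By Lemma~\ref{lem:probe}, the held points are within $r\eps/L$ of each other in every slot. This gives the second condition in~\eqref{eq:goal}.

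\emph{Accuracy of the pilot.} We have $\mu I\preceq\Sigma(x)\preceq(\|C(x)\|/\min_ip_i)I$ and $\|C(x)\|=O(1)$. Put $\eta=N_p^{-2/5}$, so that $\eta^2=O(\eps^{6/5})=o(\eps)$. Call a pilot \emph{good} if, for all $S,i,j$, the empirical means of
\[
1\{A=S\},\qquad 1\{A=S\}\,e_i(\bar x,\xi),\qquad 1\{A=S\}\,\langle e_i(\bar x,\xi),e_j(\bar x,\xi)\rangle
\]
are within $\eta$ of their expectations. These variables have bounded moments of every order. By the Marcinkiewicz--Zygmund inequality, whose constant in a Hilbert space is dimension-free, each deviation has twentieth moment $O(N_p^{-10})$. A pilot thus fails to be good with probability $O(N_p^{-2})$, and all pilots are good with probability $1-O(K^{-1/2})$.

After a good pilot, for every $S$ of positive probability,
\begin{equation}\label{eq:good}
\bar g_i=\nabla f_i(\bar x)+O(\eta),\qquad \hat C_S^{-1}=C(\bar x)_S^{-1}+O(\eta),\qquad \hat\Sigma=\Sigma(\bar x)+O(\eta).
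\end{equation}
We analyze the run in which the estimates of any other pilot are replaced by the true values. It agrees with the actual run with probability $1-o(1)$, and it always satisfies~\eqref{eq:good}. By Lemma~\ref{lem:dual}, the numbers $\hat V_c$, $\hat V_\kappa$ and $\hat U$ lie between positive constants. Hence $H=O(1)$, and every point held in an epoch is within $O(\eps)$ of $\bar x$. Also $\E\|w\|^2=O(1)$ for every probe, by Lemma~\ref{lem:probe}.

\emph{One reading.} Condition on the past and put $B_A=\hat C_A^{-1}\hat\Sigma$. By~\eqref{eq:sigma}, \eqref{eq:good} and the identity $C_S^{-1}CC_S^{-1}=C_S^{-1}$,
\[
\E B_A=I+O(\eta),\qquad \E\big[B_A^TC(\bar x)B_A\big]=\hat\Sigma+O(\eta).
\]
The probe, $A$ and $\xi$ are independent, and $\nabla f_i(y_i)-\bar g_i=O(\eps+\eta)$. Therefore
\[
\E Y=\E\sum_iw_i\big(\nabla f_i(y_i)-\bar g_i\big)+O\big(\eta(\eps+\eta)\big).
\]
Up to a bias $o(\eps)$, this is $\nabla F(x)-\nabla F(x')$ for a $\kappa$-probe, and $\nabla F(\bar x)-\sum_i\bar g_i$ for the anchor probe.

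Smoothness of the samples gives $\nabla f_i(y_i,\xi)-\bar g_i=e_i(\bar x,\xi)+O(\eps+\eta)$ almost surely. Consequently,
\[
\E\|Y\|^2=\E\big[w^TB_A^TC(\bar x)B_Aw\big]+o(1)=\E\,w^T\hat\Sigma w+o(1).
\]
For small $\eps$ this is at most $14\hat V_\kappa$ for a $\kappa$-probe, and at most $2\hat V_c$ for the anchor probe.

\emph{Tracking error.} Condition on the history through the pilot of an epoch, which determines the length of that epoch. Unrolling (S3) writes $z^k$ as the anchor estimate plus one batch mean for each nonzero binary digit of $k-k_0$. The targets of these terms telescope to $\nabla F(x^k)$, and their biases sum to $o(\eps)$. Their centered parts are martingale differences. By~\eqref{eq:batch}, the sum of these has second moment at most
\[
\frac{2\hat V_c}{N_H}+\sum_{\ell<H}\frac{14\cdot2^\ell\hat\nu_\ell}{N_\ell}
\le\frac{\eps^2}{2^{14}}\Big(2+14\sum_{\ell}\sqrt{\hat\nu_\ell/\hat U}\Big)\le\Big(\frac{\eps}{32}\Big)^2 .
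\]
So $\E\|z^k-\nabla F(x^k)\|\le\eps/16$ for all $k$ when $\eps$ is small.

\emph{Descent.} Smoothness of $F$ gives
\[
F(x^{k+1})\le F(x^k)-\gamma\|\nabla F(x^k)\|+2\gamma\|z^k-\nabla F(x^k)\|+L\gamma^2/2 .
\]
Summing yields $\E\|\nabla F(\hat x)\|\le\Delta/(\gamma K)+\eps/8+\eps/16\le\eps/4$. By Markov's inequality, the actual run succeeds with probability at least $3/4-o(1)$.

\emph{Time.} The probes of a full epoch take
\[
N_H+\sum_{\ell<H}2^{H-1-\ell}N_\ell\le2^H\big(3\cdot2^{13}\,\hat U/\eps^2+1\big)
\]
slots. Monotonicity and homogeneity give $\hat U\le(1+o(1))U_r^+(\Sigma(\bar x))$. The epoch lengths sum to $K+O(1)$. Pilots and floods take at most $K(N_p+2mD)=O(\eps^{-7/2})$ slots. The total is at most $(3\cdot2^{20}+o(1))L\Delta\eps^{-4}\sup_xU_r^+(\Sigma(x))$.
\end{proof}

\subsection{Optimality}
The hard instance forces the agents to learn $R$ hidden vectors $s_1,\dots,s_R$ in succession. All of them lie in the same block of coordinates, so each is obscured by a constant fraction of the noise. Finding $s_j$ reveals a key $u_j$, and only this key exposes the signal of $s_{j+1}$. That signal is divided among the agents in the proportions $\theta$ of Lemma~\ref{lem:dual}.

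For $\|u\|\le1$ let $q(u,v)=\langle u,v\rangle/\sqrt{1+\|v\|^2}\in(-1,1)$. Its gradient and Hessian in $v$ are bounded by universal constants.

\begin{lemma}\label{lem:block}
If $\|u\|=1$, $q(u,v)\le1/2$ and $\alpha\ge1$, then $\|v/4-\alpha\nabla_vq(u,v)\|\ge1/16$.
\end{lemma}
\begin{proof}
Put $\rho=\sqrt{1+\|v\|^2}$, so that $\nabla q=(u-qv/\rho)/\rho$. Then
\[
\Big\langle\frac v4-\alpha\nabla q,\ \frac v\rho-u\Big\rangle=\frac{\rho-1/\rho-\rho q}{4}+\alpha\,\frac{1-q^2-q/\rho^2}{\rho}.
\]
For $0\le q\le1/2$ the last term is at least $1/(4\rho)$, and the sum is at least $\rho/8$. For $q<0$ the last term is at least $(1-q^2)/(4\rho)$, and the sum is at least $\rho/4$. Since $\rho\ge1$ and $\|v/\rho-u\|\le2$, the claim follows.
\end{proof}

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\phi(\zeta)$ be a constant multiple of $(\zeta-1/8)_+^3$ with $\phi'\ge1+6\sup\psi'$ on $[1/4,1/2]$. For $X=(v_0,v_1,\dots,v_R)\in\R^d\times(\R^h)^R$ and unit vectors $s_j\in\R^d$, $u_j\in\R^h$, define
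\[
\chi_j=q(s_j,v_0),\qquad \zeta_j=q(u_j,v_j),\qquad b_j=\psi(\zeta_j),\qquad \omega_j=(1-b_j)\prod_{l<j}b_l,
\]
\[
T(X)=\sum_{j=1}^R\omega_j\chi_j,\qquad
G(X)=\frac{\|X\|^2}{8}-\sum_{j=1}^R\phi(\zeta_j)-\sum_{j=1}^R\omega_j\psi(\chi_j)(1+\zeta_j)-T(X).
\]
Also let $T_j(X)=\chi_j\prod_{l<j}b_l$.

\begin{lemma}\label{lem:hard}
There is a universal $\Gamma\ge1$ with the following properties.
\begin{enumerate}
\item The gradients of $G$, $T$ and $T_j$ are $\Gamma$-Lipschitz, $\|\nabla T_j\|\le\Gamma$, and $G(0)-\inf G\le\Gamma R$.
\item If $\zeta_j<1/2$ for some $j$, then $\|\nabla G(X)\|\ge1/16$.
\item For each $J\le R$, on the set where $\chi_J\le1/4$ and $\zeta_j\le1/8$ for all $j\ge J$, the gradients $\nabla(G+T)$ and $\nabla(T-T_J)$ coincide with vector fields that depend only on $(s_j,u_j)_{j<J}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Dots denote derivatives along a unit direction whose blocks have norms $\tau_j$. Since $1-\psi\ge0$, we have $\psi'^2\le2\sup|\psi''|\,(1-\psi)$. Hence $|\dot b_j|\le c\tau_j\sqrt{1-b_j}$ and $|\ddot b_j|\le c\tau_j^2$ for a universal $c$. Each $\omega_j$ is affine in each $b_l$, and
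\[
\sum_j\Big|\frac{\partial\omega_j}{\partial b_l}\Big|\le2\prod_{i<l}b_i,\qquad
\sum_j\Big|\frac{\partial^2\omega_j}{\partial b_k\partial b_l}\Big|\le2\prod_{i<l,\,i\ne k}b_i\quad(k<l).
\]
Consider independent trials with success probabilities $b_i$. The probabilities of at least one failure and of at least two failures are
\[
\sum_l\omega_l\le1\qquad\text{and}\qquad\sum_{k<l}(1-b_k)(1-b_l)\prod_{i<l,\,i\ne k}b_i\le1 .
\]
The Cauchy--Schwarz inequality now gives $\sum_j|\dot\omega_j|\le2c$ and $\sum_j|\ddot\omega_j|\le2c+4c^2$.

It follows that $\sum_j\omega_j\Phi_j$ has bounded value, gradient and Hessian, uniformly in $R$, whenever the functions $\Phi_j$ do. This covers $T$ and the second sum in $G$. It also covers $T_j$, which is $\omega_j\chi_j$ with $u_j$ replaced by $0$. The Hessian of $\sum_j\phi(\zeta_j)$ is block diagonal with bounded blocks. Finally, $G(0)=0$ and $G\ge-R\phi(1)-3$.

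2) Let $J$ be the first index with $\zeta_J<1/2$, so that $b_l=1$ for $l<J$. Put $\Phi_j=\chi_j+\psi(\chi_j)(1+\zeta_j)$, which satisfies $|\Phi_j|\le3$. Then $\nabla_{v_J}G=v_J/4-\alpha\nabla\zeta_J$, where
\[
\alpha=\phi'(\zeta_J)+\omega_J\psi(\chi_J)+\psi'(\zeta_J)\sum_j\frac{\partial\omega_j}{\partial b_J}\Phi_j .
\]
If $\zeta_J\ge1/4$, then $\alpha\ge1$ by the choice of $\phi$. Otherwise $\psi'(\zeta_J)=0$, $\omega_J=1$ and all other $\omega_j$ vanish. If now $\chi_J\ge1/2$, then again $\alpha\ge1$. In the remaining case $\chi_J<1/2$ and
\[
\nabla_{v_0}G=v_0/4-\big(1+\psi'(\chi_J)(1+\zeta_J)\big)\nabla\chi_J .
\]
Lemma~\ref{lem:block} applies in each case.

3) Near such a point, $b_J=0$. Thus $\omega_j=0$ for $j>J$, and $\omega_J\chi_J=T_J$. At the point itself, $\psi(\chi_J)=\psi'(\chi_J)=0$ and $\phi'(\zeta_j)=0$ for $j\ge J$. Only the quadratic and the terms with $j<J$ contribute to the two gradients.
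\end{proof}

\begin{theorem}\label{th:lower}
There is a universal $c_1>0$ such that the following holds. Fix $C\succ0$, the activation law, $L,\Delta>0$ and $r\in(0,\infty]$, and let $\bar L$ and $M$ be sufficiently large in terms of these. Let $\mathcal P$ be the class of instances, in all dimensions, that satisfy Assumptions~\ref{as:problem} and~\ref{as:alg} with $C(x)\equiv C$. For all small $\eps$, any algorithm that $(\eps,r)$-solves every instance of $\mathcal P$ in $N$ slots has
\[
N\ge c_1\frac{L\Delta}{\eps^4}\,U_r^-(\Sigma).
\]
This holds even if the algorithm knows $C$ and the activation law, and all observations are shared at the end of each slot.
\end{theorem}
\begin{proof}
\emph{The instances.} Choose $\ell$ with $\nu_\ell=U_r^-$, put $\kappa=\kappa_\ell$, and take $\Lambda,\theta$ from Lemma~\ref{lem:dual}. Set
\[
a=32\eps,\qquad L'=2^{-\ell}L/\Gamma,\qquad R=\lfloor L'\Delta/(\Gamma a^2)\rfloor,\qquad c_0=2^{-11}.
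\]
For small $\eps$ we have $R\ge1$. It suffices to derive a contradiction from
\begin{equation}\label{eq:small}
N\le\frac{c_0RV_\kappa}{80a^2\Gamma^2}.
\end{equation}
Choose $h\ge1024$ with $m(N+1)Re^{-h/128}\le1/32$, and let $d=Rh$ and $n=2d$. With $X=L'x/a$, define
\[
f_i(x,\xi)=\frac{a^2}{L'}\Big[\frac{G(X)+T(X)}{m}-\theta_iT(X)\Big]+\langle e_i,x\rangle,\qquad
\xi=(e_1,\dots,e_m)\sim\mathcal N(0,C\otimes I_n/n).
\]
Then $F=(a^2/L')G$ and $\nabla F=a\nabla G$. By Lemma~\ref{lem:hard}, the instance lies in $\mathcal P$ if $\bar L\ge(2+\|\theta\|_\infty)L$ and $M$ exceeds a universal multiple of $\max_i\sqrt{C_{ii}}$.

Draw the $s_j$ and $u_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$ and $\{\pm h^{-1/2}\}^h$. Both conditions in~\eqref{eq:goal} then hold for the random instance. For any fixed $X$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Prob(\chi_j>1/4)\le e^{-d/32},\qquad \Prob(\zeta_j>1/8)\le e^{-h/128}.
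\end{equation}
Write $X_i^t=L'y_i^t/a$. We treat $\hat x$ as the point held by all agents in an extra slot $N+1$, which is not answered.

\emph{An idealized run.} By Lemma~\ref{lem:hard}.3, on the set described there, the observation of agent $i$ is
\begin{equation}\label{eq:ideal}
\Psi_{i,J}(X_i^t)-a\theta_i\nabla T_J(X_i^t)+e_i^t,
\end{equation}
where the vector field $\Psi_{i,J}$ depends only on $(s_j,u_j)_{j<J}$. The idealized run uses the same randomness as the real run and keeps a counter $J$, initially $1$. If some point held in a slot has $\chi_J>1/4$, we say that stage $J$ is \emph{passed} and increase $J$ by one. The run stops if $J=R+1$. Otherwise the slot is answered by~\eqref{eq:ideal} with the updated $J$.

An \emph{accident} occurs if, for the updated $J\le R$, a held point has $\zeta_j>1/8$ for some $j\ge J$, or has $\chi_J>1/4$. The latter is possible only in a slot where $J$ has just increased. Until stage $j$ is passed, the idealized run involves neither $u_j$ nor $s_{j+1}$. By~\eqref{eq:hoeff} and a union bound, an accident has probability at most $1/16$.

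Without an accident, the two runs coincide until the idealized one stops. If in addition it does not stop, then $\zeta_R\le1/8$ at $\hat x$, so $\|\nabla F(\hat x)\|\ge2\eps$ by Lemma~\ref{lem:hard}.2. Thus success requires an accident or the passing of all $R$ stages.

\emph{Information in a slot.} Fix the held points and the hidden vectors, and put $g_i=\nabla T_J(X_i^t)$. Compare the law of $A^t$ and the answers~\eqref{eq:ideal} with the law obtained by deleting the middle term. Since $A^t$ is independent of the held points, their relative entropy is
\[
\frac{na^2}{2}\,\E_A\sum_{i,j}(C_A^{-1})_{ij}\theta_i\theta_j\langle g_i,g_j\rangle
=\frac{na^2}{2}\sum_{i,j}(\Sigma^{-1})_{ij}\theta_i\theta_j\langle g_i,g_j\rangle .
\]
Write $g_i=g_1+(g_i-g_1)$, and apply $\Sigma^{-1}\preceq\Lambda^{-1}$ to the second part. The relative entropy is at most
\[
na^2\Big(\|g_1\|^2\,\theta^T\Sigma^{-1}\theta+\max_i\|g_i-g_1\|^2\,\theta^T\Lambda^{-1}\theta\Big).
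\]
By Lemma~\ref{lem:hard}.1 and~\eqref{eq:theta}, this is at most $nI_t$, where the \emph{cost} of the slot is
\[
I_t\triangleq\frac{2a^2\Gamma^2}{V_\kappa}\big(1+\kappa^2\min\{4,d_t^2\}\big),\qquad d_t\triangleq\max_{i,j}\|X_i^t-X_j^t\| .
\]
In the real run, the mean of $\kappa^2\min\{4,d_t^2\}$, averaged over the slots, is at most $4$. This is clear if $\kappa=1$. Otherwise $\kappa\le2^{\ell+1}/r$, while~\eqref{eq:goal} bounds the averaged mean of $d_t^2$ by $(2^{-\ell}r)^2$. With~\eqref{eq:small} we obtain $\E\sum_{t\le N}I_t\le c_0R/8$. So the total cost exceeds $c_0R/2$ with probability at most $1/4$.

\emph{Cost of a stage.} Call a stage \emph{cheap} if it is passed and the slots answered during it have total cost at most $c_0$. Condition on the algorithm's seed, the history up to the start of stage $J$, and $(s_j,u_j)_{j<J}$. The vector $s_J$ is still uniform.

Keep answering by~\eqref{eq:ideal} with this fixed $J$. Stop at slot $N+1$, or just before answering a slot that would bring the cost of the stage above $c_0$. Let $P$ be the joint law of $s_J$ and this transcript, and let $P_0$ be the same law with the middle term of~\eqref{eq:ideal} deleted. The chain rule gives $\mathrm{KL}(P\|P_0)\le nc_0$.

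Let $\mathcal H$ be the event that some held point in this experiment has $\chi_J>1/4$. It occurs whenever the stage is cheap. Under $P_0$ the held points are independent of $s_J$, so $P_0(\mathcal H)\le m(N+1)e^{-d/32}\le e^{-d/64}$. Data processing gives $\mathrm{KL}(P\|P_0)\ge P(\mathcal H)\ln(1/P_0(\mathcal H))-\ln2$, and hence
\[
P(\mathcal H)\le\frac{2dc_0+\ln2}{d/64}\le\frac18 .
\]
The expected number of cheap stages is at most $R/8$. The probability of at least $R/2$ cheap stages is therefore at most $1/4$.

If all stages are passed at total cost at most $c_0R/2$, then at least $R/2$ of them are cheap. So the algorithm succeeds with probability at most $1/16+1/4+1/4<2/3$, a contradiction.
\end{proof}

Let $N_r(\eps)$ be the least number of slots in which some algorithm $(\eps,r)$-solves every instance of $\mathcal P$. Below, $\asymp$ and $\lesssim$ hide only universal constants.

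\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{th:lower}, the following hold for all small $\eps$.
\begin{enumerate}
\item $N_\infty(\eps)\asymp V_*L\Delta/\eps^4$.
\item There is $r_0=r_0(\Sigma)>0$ such that $N_r(\eps)\asymp V_cL\Delta/\eps^4$ for each fixed $r\le r_0$.
\item For each fixed $r$,
\[
U_r^-\ \lesssim\ \frac{\eps^4N_r(\eps)}{L\Delta}\ \lesssim\ U_r^+\ \le\ \big(6+\log_2(V_c/V_*)\big)^2\,U_r^- .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The first two inequalities in 3) are Theorems~\ref{th:lower} and~\ref{th:upper}. For the third, sum the square roots of $\nu_\ell\le\min\{U_r^-,2^{-\ell}V_c\}$ and use $U_r^-\ge V_*/2$.

If $r=\infty$, then $\nu_\ell=2^{-\ell}V_1$. Hence $U_r^-\ge V_*/2$ and $U_r^+\le12V_*$, which gives 1). For 2), we always have $U_r^+\le12V_c$, while $U_r^-\ge V_{\kappa_0}\to V_c$ as $r\to0$.
\end{proof}

By 2), any method whose mean-square consensus error is $o(\eps^2)$ on $\mathcal P$ pays for the full variance $V_c$, whatever its mixing weights, step sizes or tracking mechanism.

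\section{Examples}
We evaluate the bounds in closed form for several noise and activation models.

\textbf{Independent noise is the hardest case} If $\Lambda\in\mathcal D(\Sigma)$, then testing $\Lambda\preceq\Sigma$ on the $i$-th column of $\Sigma^{-1}$ gives $\Lambda_{ii}\le1/(\Sigma^{-1})_{ii}$. Also $(C_S^{-1})_{ii}\ge1/C_{ii}$ for $i\in S$. Therefore
\begin{equation}\label{eq:worst}
V_*\le\sum_i\frac1{(\Sigma^{-1})_{ii}}\le\sum_i\frac{C_{ii}}{p_i}.
\end{equation}
If $C$ is diagonal, or if no two agents are ever active together, then $\Sigma=\operatorname{diag}(C_{ii}/p_i)$. Equality then holds and $V_c=V_*$. This is the analogue of the leading term in~\cite{tr}, with $1/p_i$ as the computation time. For given variances and activation frequencies, no correlation increases $V_*$. Linear speedup therefore does not require independence.

\textbf{Common factors} Let all agents be active and $C=\operatorname{diag}(\sigma_i^2)+BB^T$. Suppose that the orthogonal projector $\Pi$ onto the range of $B$ has $\Pi_{ii}\le1/2$, an incoherence condition like the one in~\cite{saunderson}. For $\Lambda\in\mathcal D(C)$,
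\[
\tr\Lambda\le2\tr\big(\Lambda(I-\Pi)\big)\le2\tr\big(C(I-\Pi)\big)\le2\sum_i\sigma_i^2 .
\]
Thus $V_*\asymp\sum_i\sigma_i^2$, however strong the factors are. In contrast, $V_c=\sum_i\sigma_i^2+\|B^T\one\|^2$.

\textbf{Concurrent activations} Let $m\ge2$ and $C=\sigma^2I+\tau^2\one\one^T$. If one uniformly random agent is active in each slot, then $V_*=m^2(\sigma^2+\tau^2)$. If a uniformly random pair is active, then $p_i=2/m$ and $(C_S^{-1})_{ii}\ge1/(2\sigma^2)$ for $i\in S$. By~\eqref{eq:worst}, $V_*\le m^2\sigma^2$. Two simultaneous activations suffice to remove the common noise from the leading term.

\textbf{Speedup versus consensus error} Let $m\ge2$, let all agents be active, and let $C=\sigma^2(I+\one\one^T)$. Every $\Lambda\in\mathcal D(C)$ has $\Lambda_{ii}+\Lambda_{jj}\le2\sigma^2$ for $i\ne j$. So $V_*=m\sigma^2$, while $V_c=m(m+1)\sigma^2$. Lemma~\ref{lem:dual} and~\eqref{eq:parallel} with $\Lambda=\sigma^2I$ give $V_\kappa\asymp m\sigma^2\min\{\kappa^2,m\}$. Hence
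\[
\nu_\ell\asymp m\sigma^2\big(2^{-\ell}+\min\{m2^{-\ell},2^\ell/r^2\}\big).
\]
Each of the two terms decays geometrically away from its peak, so $U_r^+\asymp U_r^-$. It follows that
\[
N_r(\eps)\asymp\frac{m^2\sigma^2L\Delta}{\eps^4}\cdot\frac1{\min\{m,\ 1+r\sqrt m\}} .
\]
There is no speedup when $r\lesssim m^{-1/2}$. A consensus error comparable to the optimization error allows a speedup of order $\sqrt m$. Linear speedup is possible exactly when $r\gtrsim\sqrt m$.

\section{Conclusion}
For agents that sample a shared environment, the optimal non-convex rate is set by the idiosyncratic variance $V_*$. Random activation enters only through the mean precision matrix $\E[C_A^{-1}]$, and the directed graph and its delays affect only lower-order terms. When $V_*\ll V_c$, attaining this rate requires the agents to keep their evaluation points apart.

The results concern the leading term as $\eps\to0$. We have not optimized the universal constants or the threshold $\eps_0$, and the algorithm relies on common time stamps and a shared seed. For general covariances and intermediate $r$, the squared logarithm in Corollary~\ref{cor:main} remains a gap between our bounds.

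\end{document}
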